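# Conductance Peak Distributions at a Given Spectrum in the Orthogonal–Unitary Crossover

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of the phase rigidity of an eigenvector, conditional on all the eigenvalues, is derived for the Gaussian ensemble $S+i\alpha A$ with $0<\alpha<1$. Its Mellin transform is a ratio of two Pfaffians for every matrix size, and it determines the conductance peak distribution for any leads with real channels. For the lowest level the rigidity increases stochastically with each excitation energy. At a fixed transition parameter, retaining only $L$ levels on each side changes the distribution by $O(L^{-1/4})$ in Wasserstein distance, on average over levels and spectra and uniformly in the matrix size. The conditional joint moments of several resonance widths are expressed through truncated Gaussian integrals.

PACS numbers: 73.23.Hk, 05.45.Mt, 02.10.Yn

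A chaotic quantum dot in the Coulomb blockade regime displays its eigenstates one at a time. The position of a conductance peak reflects an energy level, and its height reflects the wavefunction at the contacts [1,2]. In random matrix theory, levels and wavefunctions are independent when time-reversal symmetry is exact (GOE) or fully broken (GUE). In a weak magnetic field they are coupled. The level statistics of this crossover were solved by Pandey and Mehta [3], and their universality for Wigner matrices was proved recently [4]. The distribution of one eigenvector, averaged over the other levels, was found in Refs. [5–7]. Alhassid, Hormuzdiar and Whelan [8] obtained the corresponding peak distributions for multi-channel leads, and remarked on the dependence between levels and wavefunctions. Correlations between eigenvectors were treated in Ref. [9] by a surmise and by perturbation theory, again after averaging over the remaining levels.

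In this letter we ask how the height of a peak is distributed once *all* the levels are known. To our knowledge this question has not been considered. We answer it for the Gaussian crossover ensemble in Eq. (7). We then prove a monotonicity law for the lowest level, show in Eq. (13) that a typical level is sensitive only to its neighbors, and treat several levels in Eq. (22). The closest results we know concern other models: the product decomposition of Ginibre overlaps at a given spectrum by Bourgade and Dubach [10], and the triangular-matrix formula for Itzykson–Zuber correlators by Eynard and Prats Ferrer [11].

At low temperature the dimensionless height of a peak is [8,12]

$$
g=\frac{2}{\bar\Gamma}\,\frac{\Gamma^l\Gamma^r}{\Gamma^l+\Gamma^r},\qquad
\Gamma^{l(r)}=\sum_c|\langle\phi_c^{l(r)}|\psi\rangle|^2 . \tag{1}
$$

The channels $\phi_c^{l(r)}$ are arbitrary fixed real vectors, $\bar\Gamma$ is the mean total width, and $\psi$ is a normalized eigenvector of

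$$
H=S+i\alpha A,\qquad 0<\alpha<1 . \tag{2}
$$

Here $S$ and $A$ are independent real symmetric and antisymmetric Gaussian matrices of size $N\ge2$. Their off-diagonal entries have variance $a^2$, and the diagonal entries of $S$ have variance $2a^2$. The transition parameter is $\lambda=\alpha\sqrt N/\pi$. We write $E=(E_1<\dots<E_N)$ for the spectrum and $\langle\cdot\rangle_E$ for an average at given $E$.

Up to a phase, $\psi=(u+irv)/\sqrt{1+r^2}$ with real orthonormal $u,v$ and $0\le r\le1$ [8,13]. The shape parameter $r$ is equivalent to the phase rigidity [7]

$$
\rho=|\psi^T\psi|^2=\Big(\frac{1-r^2}{1+r^2}\Big)^2 . \tag{3}
$$

Real orthogonal transformations preserve the ensemble, $E$ and $r$. The pair $(u,v)$ can therefore be taken uniformly distributed and independent of $(E,r)$. For the $k$-th level this gives

$$
P_k(g|E)=\int_0^1 dr\,P_k(r|E)\,P(g|r), \tag{4}
$$

where $P(g|r)$ is the distribution studied in Ref. [8]. It remains to find the law of $\rho$ at given $E$.

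We measure energies in units of $\epsilon=\sqrt8\,\alpha a/\sqrt{1-\alpha^2}$. At fixed $\lambda$ and large $N$ this unit is $\sqrt8\lambda$ mean spacings at the band center. The density of $H$ is then proportional to $\exp[-\kappa\,{\rm Tr}H^2-{\rm Tr}(H^2-HH^T)]$, with $\kappa=2\alpha^2/(1-\alpha^2)$. Let $U$ be the matrix of eigenvectors and $W=U^TU$, so that $\rho=|W_{kk}|^2$. Relative to the circular orthogonal ensemble (COE),

$$
P(W|E)\propto\exp\Big[-\sum_{i<j}(E_i-E_j)^2|W_{ij}|^2\Big]. \tag{5}
$$

Put $n=N-1$, and let $x_1<\dots<x_n$ be the differences $E_j-E_k$, $j\ne k$. With factorials defined by the gamma function, set

$$
\begin{gathered}
b_\ell(s)=\frac{(s+\frac\ell2)!}{(\frac\ell2)!\,(s+\frac{\ell+1}2)!},\qquad
K_s(x)=\sum_{i\ge0}b_{2i}(s)\,x^{2i},\\
K_s(x,x')=\sum_{0\le i\le j}b_{2i}(s)\,b_{2j+1}(s)\,\big(x^{2i}x'^{\,2j+1}-x'^{\,2i}x^{2j+1}\big).
\end{gathered} \tag{6}
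$$

*For every $N$, every level $k$, every nondegenerate spectrum and ${\rm Re}\,s>-1$,*

$$
\langle\rho^s\rangle_E=\frac{{\rm Pf}\,[K_s(x_i,x_j)]_{i,j=1}^n}{{\rm Pf}\,[K_0(x_i,x_j)]_{i,j=1}^n}. \tag{7}
$$

*For odd $n$ the matrices are bordered antisymmetrically by the columns $K_s(x_i)$ and $K_0(x_i)$, respectively.* Since $0\le\rho\le1$, these moments determine $P_k(r|E)$ and hence the peak distribution (4).

To derive Eq. (7), let $X={\rm diag}(x_j)$ and let $Z$ be $W$ without its $k$-th row and column. The weight (5) is a constant times $e^{{\rm Tr}XZXZ^\dagger}$. In the COE, $\psi$ is uniform on the complex sphere. Thus $1-\rho=4\det G/({\rm Tr}\,G)^2$ for a real $2\times2$ Wishart matrix $G$ with $N$ degrees of freedom, and $\rho$ has density proportional to $(1-\rho)^{n/2-1}$. A unitary congruence in $U(1)\times U(n)$ leaves a single off-diagonal entry in row $k$ of $W$. Unitarity then splits off a $2\times2$ block, and the remaining symmetric unitary block is congruent to the identity. Hence $Z=VZ_0V^T$ with $Z_0={\rm diag}(1,\dots,1,\sqrt\rho)$. By invariance of the COE, we may take $V$ Haar distributed in $U(n)$ and independent of $\rho$.

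We now use a classical expansion [14]. The polynomials on complex symmetric $n\times n$ matrices split into irreducible $GL(n)$-modules, one for each partition $\mu_1\ge\dots\ge\mu_n\ge0$, with the Schur function $\chi_{2\mu}$ as character. Their reproducing kernels satisfy

$$
e^{{\rm Tr}Z'Z^\dagger}=\sum_\mu{\cal K}_\mu(Z',Z),\qquad
\frac{{\cal K}_\mu(Z_0,Z_0)}{\chi_{2\mu}(1,\dots,1)}=\varphi_\mu(Z_0^2)\prod_{i=1}^n\frac{(\frac{n-i}2)!}{(\mu_i+\frac{n-i}2)!}. \tag{8}
$$

Here $\varphi_\mu(T)$ is the average of $\prod_i(D_i/D_{i-1})^{\mu_i}$ over the real orthogonal conjugates of $T$, where $D_i$ are the leading principal minors and $D_0=1$. By Schur orthogonality, the $V$-average of ${\cal K}_\mu(XZX,Z)$ is $\chi_{2\mu}(x)$ times the second expression in (8).

A random orthogonal conjugate of $Z_0^2$ has the form $1-\xi\xi^T$. The density of $\rho$ says exactly that $\xi$ is uniform in the unit ball of $\mathbb R^n$. We have $D_i=1-\xi_1^2-\dots-\xi_i^2$. Conditioning on one coordinate at a time shows that the ratios $D_i/D_{i-1}$ are independent, with laws ${\rm Beta}(1+\frac{n-i}2,\frac12)$. Their product is $\rho$, so the average of $\rho^s\varphi_\mu$ is a product of beta integrals. With $\ell_{n+1-i}=2\mu_i+n-i$ we obtain

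$$
\big\langle\rho^s e^{{\rm Tr}XZXZ^\dagger}\big\rangle_{\rm COE}
=\frac{C_n}{{\cal V}(x)}\sum_\ell\det[x_j^{\ell_i}]\prod_{i=1}^n b_{\ell_i}(s). \tag{9}
$$

Here ${\cal V}(x)=\prod_{i<j}(x_j-x_i)$, and $C_n$ depends only on $n$. The sum converges absolutely and runs over integers $0\le\ell_1<\dots<\ell_n$ that are alternately even and odd, with $\ell_1$ even.

Let $\varepsilon$ be the antisymmetric matrix whose entry at $\ell<\ell'$ is 1 if $\ell$ is even and $\ell'$ is odd, and 0 otherwise. Since ${\rm Pf}[f_ih_j]_{i<j}=f_1h_2f_3h_4\cdots$, the indicator of the parity condition is ${\rm Pf}[\varepsilon_{\ell_i\ell_j}]$. The minor summation formula [15],

$$
\sum_{\ell_1<\dots<\ell_n}{\rm Pf}[\varepsilon_{\ell_i\ell_j}]\,\det[T_{j\ell_i}]={\rm Pf}(T\varepsilon T^T),
$$

with $T_{j\ell}=b_\ell(s)x_j^\ell$, turns the sum in (9) into the numerator of (7). For odd $n$ one first adjoins an extra index, counted as odd and larger than all others, and a row of $T$ that selects it. Division by the case $s=0$, in which the left side of (9) is positive, proves Eq. (7).

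As a check, differentiating in $x'$ makes the series at $s=0$ telescope, and gives

$$
xx'e^{-x^2-x'^2}K_0(x,x')={\rm erf}(x'-x)+{\rm erf}\,x-{\rm erf}\,x'. \tag{10}
$$

The denominator of (7) thus reproduces the error-function Pfaffian of Ref. [3].

The dependence on the spectrum can be strong at any $N$. If another level coincides with $E_k$, the weight (5) is invariant under $U(2)$ mixing of the two states. Averaging over this mixing gives $\langle\rho\rangle_E=\frac13\langle{\rm Tr}\,W'W'^\dagger\rangle_E\le\frac23$, where $W'$ is their $2\times2$ block of $W$. This holds however weak the field, whereas $\rho=1$ in the GOE.

For the lowest level all $x_j$ are positive, and so are all terms of (9). Moreover $b_\ell(s)/b_\ell(0)$ is the $s$-th moment of a ${\rm Beta}(1+\frac\ell2,\frac12)$ variable $\beta_\ell$. *For $k=1$ the rigidity is therefore distributed as*

$$
\rho=\prod_{i=1}^n\beta_{\ell_i},\qquad
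P(\ell|E)\propto\det[x_j^{\ell_i}]\Big/\prod_{i=1}^n\Big(\frac{\ell_i+1}2\Big)!, \tag{11}
$$

*where $\ell$ is restricted as in (9), and the $\beta$'s are independent of each other and of $\ell$.*

To compare different spectra we need two facts from the theory of total positivity. Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. The first is Holley's criterion [16]: if two probability densities obey $f_2(t\vee t')f_1(t\wedge t')\ge f_1(t)f_2(t')$ for all $t,t'$, they can be coupled so that every coordinate under $f_1$ is at most that under $f_2$. The second (compare Ref. [17]) is that ${\cal D}(x,z)=\det[e^{x_iz_j}]$ satisfies, for increasing sequences,

$$
{\cal D}(x\vee x',z\vee z')\,{\cal D}(x\wedge x',z\wedge z')\ge{\cal D}(x,z)\,{\cal D}(x',z'). \tag{12}
$$

The domain is convex, so (12) follows if all mixed second derivatives of $\log{\cal D}$ are positive. Such determinants are positive, also when a row or a column, or one of each, is the derivative of the preceding one [18]. Let ${\cal D}_{ij}$ be ${\cal D}$ with row $i$ replaced by the derivative of row $j$. For $i<j$, Cramer's rule gives $\partial_{x_i}\partial_{x_j}\log{\cal D}=-{\cal D}_{ij}{\cal D}_{ji}/{\cal D}^2$. Reordering rows shows that the two factors have signs $(-1)^{j-i}$ and $(-1)^{j-i-1}$. The same applies to $z$. Finally, by the Desnanot–Jacobi identity, ${\cal D}^2\partial_{x_i}\partial_{z_j}\log{\cal D}$ is a product of two positive determinants. In one, the derivatives of row $i$ and column $j$ are inserted after them, and in the other this row and column are deleted.

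The allowed sequences $\ell$ are closed under $\vee$ and $\wedge$, and $\det[x_j^{\ell_i}]={\cal D}(\ell,\log x)$. By (12) and Holley's criterion, $\ell$ increases stochastically with $x$. Also $\beta_\ell$ increases stochastically with $\ell$. *Hence the rigidity of the lowest level increases stochastically with each excitation energy. At fixed $a$ and fixed physical energies it decreases stochastically with $\alpha$*, because $\epsilon$ increases with $\alpha$.

*For any real leads, the mean height $\langle g\rangle_E$ of the lowest peak is monotone in the opposite directions.* Indeed, each width equals $(1-\theta)\Gamma(u)+\theta\Gamma(v)$, with $\theta=r^2/(1+r^2)\le\frac12$, and $g$ is concave in $(\Gamma^l,\Gamma^r)$. Its average over $(u,v)$ is then concave in $\theta$ and symmetric about $\frac12$, so it is nondecreasing in $r$.

For interior levels, monotonicity in the level distances fails. At $N=3$, Eq. (9) gives $\langle\rho\rangle_E=\frac12+c(x_1^2+x_1x_2+x_2^2)+O(|x|^4)$ with $c>0$. For small $x_2>0$ this is lower at $x_1=-x_2/2$ than at $x_1=0$.

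We turn to large matrices. Let $\nu_k$ be the law (7) of the $k$-th rigidity. Let $\nu_k^L$ be the law given by the same formula, with the same unit $\epsilon$, when only the levels with $|j-k|\le L$ are retained. It involves Pfaffians of order at most $2L$. Let ${\rm dist}$ be the Wasserstein distance, the least mean of $|\rho-\rho'|$ over all couplings. An overbar, and the symbol $\Pr$, will refer to the full ensemble with $k$ uniform in $\{1,\dots,N\}$. *For every $\lambda>0$ there is a constant $C_\lambda$ such that, for all $N>\pi^2\lambda^2$ and $L\ge1$,*

$$
\overline{{\rm dist}(\nu_k,\nu_k^L)}\le C_\lambda L^{-1/4}. \tag{13}
$$

The proof expresses $\rho$ through interlacing particles, shows that deleting outer levels moves these particles monotonically, and bounds their displacement by a sum rule. It is guided by the relation of the crossover to noncolliding Brownian motions [19] and by the monotone couplings used for such paths [20]. Below, $C$ and $c$ are positive constants depending only on $\lambda$. We may assume that $L$ is large and that $L\le N$. Index intervals are intersected with $[1,N]$, and events involving an index outside this range are empty.

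Add to $S$ an independent real symmetric matrix $S'$ of density proportional to $e^{-2{\rm Tr}S'^2}$. The sum $Y$ is a GOE matrix with off-diagonal variance $1/(8\alpha^2)$, and $(H,Y)$ has density proportional to $\exp[-\kappa{\rm Tr}H^2-2{\rm Tr}(H-Y)^2]$. Let $y_i$ be the eigenvalues of $Y$, and $z_j$ those of its compression to the orthogonal complement of $\psi$. At given $E$,

$$
P(y,z|E)\propto{\cal D}(4x,z)\prod_i e^{-2(y_i-E_k)^2},\qquad y_1<z_1<y_2<\dots<z_n<y_N. \tag{14}
$$

To see this, note that diagonalizing $Y$ gives a Jacobian ${\cal V}(y)$ and Haar measure for the unitary matrix relating the two eigenbases. Under Haar measure the compression is unitarily invariant, and $z$ has density $n!\,{\cal V}(z)/{\cal V}(y)$ on the interlacing set [21]. The Itzykson–Zuber integral [22] over its eigenvectors supplies a constant times ${\cal D}(4x,z)/[{\cal V}(x){\cal V}(z)]$, which gives (14).

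The joint density involves only the moduli of the overlaps between the two eigenbases. The eigenvectors of $Y$ are real, and so

$$
\rho=\Big|\sum_iw_ie^{{\rm i}\vartheta_i}\Big|^2,\qquad
\sum_i\frac{w_i}{\zeta-y_i}=\frac{\prod_j(\zeta-z_j)}{\prod_i(\zeta-y_i)}. \tag{15}
$$

Here $w_i$ are the squared moduli of the components of $\psi$ in the eigenbasis of $Y$. The phases $\vartheta_i$ are uniform, and independent of each other and of $(y,z)$.

The same construction applies to the levels in any index interval $I\ni k$. It gives particles $y_i$, $i\in I$, with $z_i$ between $y_i$ and $y_{i+1}$. The law of the $y_i$ does not depend on $k$. We denote their means at given $E$ by $m_i^I$, and by $m_i$ for the full spectrum.

*Adding a level at the top of $I$ moves all the old particles stochastically downward.* Indeed, pass from $[p,q]$ to $[p,q+1]$ and condition on the new particles $z_q,y_{q+1}$. The old density (14) is multiplied by the indicator of $y_q<z_q$ and by the ratio of the new determinant to the old one. For $j<q$, the derivative $\partial_{z_j}\log{\cal D}$ of the new determinant increases with the new $x$-variable, and tends to that of the old determinant as this variable tends to $+\infty$. The multiplier is therefore nonincreasing in all the old particles. The interlacing set is closed under $\vee$ and $\wedge$, so (12) and Holley's criterion apply. By reflection, adding a level at the bottom moves the particles upward.

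Since $S'$ has mean zero, $\sum_{i\in I}m_i^I=\sum_{i\in I}E_i$ for every $I$. Summation by parts gives

$$
\Pi\equiv\sum_{q<N}(E_{q+1}-E_q)\sum_{i\le q}\big(m_i^{[1,q]}-m_i\big)=\sum_iE_i(m_i-E_i).
$$

Every term of the double sum is nonnegative. Furthermore, $2\Pi+\sum_i\langle(y_i-E_i)^2\rangle_E=\langle{\rm Tr}Y^2\rangle_E-{\rm Tr}H^2$. Averaging over the ensemble, we find the sum rule

$$
\frac{2\,\overline\Pi}{N}+\overline{(y_k-E_k)^2}=\frac{2+\alpha^2(N-1)}8\le\frac{2+\pi^2\lambda^2}8 . \tag{16}
$$

We need a bound on crowding in the GOE. By Theorem 2 of Ref. [23], the $m$-th factorial moment of the number of $y_i$ in an interval of length $t$ is at most $(Ct)^m$. Also $\|Y\|\le CN$ except with probability $Ce^{-cN}$. Cover $[-CN,CN]$ by overlapping intervals of length $2t$, and count the $(m+1)$-element subsets of eigenvalues in each. For $1\le m\le N$ and $0<t\le N$ this gives

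$$
\Pr(y_{k+m}-y_k\le t)\le(Ct/m)^m+Ce^{-cN}. \tag{17}
$$

Take $t=3c_0m$ with $c_0$ small, and apply Chebyshev's inequality to (16). Then

$$
\Pr(y_{k+m}-E_k<c_0m)+\Pr(E_{k+m}-E_k<c_0m)\le C/m^2, \tag{18}
$$

and the mirror-image bound holds below $E_k$.

Put $L'=\lfloor L/2\rfloor$ and $\delta_i=m_i^{[1,i+L']}-m_i^{[i-L',N]}\ge0$. Since $m_i^{[1,q]}$ decreases with $q$,

$$
\Pi\ge\sum_{i<N-L'}(E_{i+L'}-E_i)\big(m_i^{[1,i+L']}-m_i\big).
$$

The reflected inequality controls $m_i-m_i^{[i-L',N]}$. Equations (16) and (18) now yield

$$
\overline{\min(1,\delta_k)}\le C/L . \tag{19}
$$

Let $[p,q]=[k-L,k+L]$, and mark the quantities of this truncated system by primes. We compare it with the full system on the inner interval $J=[k-M,k+M]$, where $M=\lfloor L^{1/4}\rfloor$. At each $E$, couple both systems below the system $[1,q]$. Both also lie stochastically above $[p,N]$. In each of the two ordered couplings, the mean shift of $y_i$ is therefore at most $\delta_i$ for $i\in J$.

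To control the $z_i$, place the origin of energy at $E_k$ for the rest of the proof. Given $z$, the $y_i$ are independent, with density proportional to $e^{-2y^2}$ on $(z_{i-1},z_i)$; the outermost endpoints are infinite. The mean of this density increases with both endpoints. Its derivative in the left endpoint is the normalized density there times the distance from that endpoint to the mean. If the endpoint is nonnegative, the density is maximal there, and the derivative is at least $\frac12$. The same holds for a nonpositive right endpoint. Treating the positive and negative parts of $z_i$ separately, we see that its mean shift is at most twice the sum of the mean shifts of $y_i$ and $y_{i+1}$.

Let $\eta$ be the sum of $|y_i-y_i'|$ over $i\in J$ and of $|z_i-z_i'|$ over the particles between them. We have shown that $\langle\eta\rangle_E\le C\sum_{i\in J}\delta_i$, so that

$$
\overline{\min(1,\eta)}\le CM/L . \tag{20}
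$$

Next we show that distant particles carry little weight. Put $h=c_0M/2\ge1$, and let $\tau$ be the sum of the $w_i$ with $|y_i|\ge h$. Let $\hat z_i$ be the point of $[z_{i-1},z_i]$ nearest to zero. These points are the $z_j$ together with 0. At $\zeta={\rm i}h$, Eq. (15) gives

$$
\prod_i\frac{h^2+\hat z_i^2}{h^2+y_i^2}\le\Big(\sum_i\frac{h\,w_i}{\sqrt{h^2+y_i^2}}\Big)^2\le e^{-\tau/2},
\qquad\text{so}\qquad
\tau\le2\sum_i\frac{y_i^2-\hat z_i^2}{h^2+\hat z_i^2}.
$$

Given $z$, the variable $t=y_i^2-\hat z_i^2\ge0$ has density $e^{-2t}$ times a nonincreasing function, and its mean is at most $\frac12$. Define $f_j(y)=(h^2+y^2)^{-1}$ if $(j-k)y>0$, and $f_j(y)=h^{-2}$ otherwise. By interlacing,

$$
\langle\tau\rangle_E\le2h^{-2}+\sum_j\langle f_j(y_j)\rangle_E . \tag{21}
$$

By (18), the term $j=k\pm m$ has average at most $(h^2+c_0^2m^2)^{-1}+C/(mh)^2$. Hence $\overline\tau\le C/M$.

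Equation (21) holds for the truncated system as well. For $j>k$, the function $f_j$ is nonincreasing, so replacing $y_j'$ by its counterpart in the system $[p,N]$ can only increase the average. That counterpart can be coupled below $y_j$ with mean shift at most $\delta_j$. Since $|f_j(y)-f_j(\tilde y)|\le h^{-2}\min(1,|y-\tilde y|)$, we get

$$
\langle f_j(y_j')\rangle_E\le\langle f_j(y_j)\rangle_E+h^{-2}\min(1,\delta_j).
$$

The case $j<k$ is symmetric. There are at most $2L$ such terms, so (19) gives $\overline{\tau'}\le C/M$.

Let $\tilde w$ and $\tilde w'$ be the weights (15) computed from the particles of $J$ alone, extended by zero. They sum to one. Interlacing gives $\tilde w_i\ge w_i$ on $J$, and thus $\|w-\tilde w\|_1=2\sum_{i\notin J}w_i$. By (18) and (20), outside an event of probability $C/M^2+CM/L$, all $y_i$ and $y_i'$ with $i\notin J$ have modulus at least $h$. In that case $\|w-\tilde w\|_1\le2\tau$ and $\|w'-\tilde w'\|_1\le2\tau'$.

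It remains to compare $\tilde w$ with $\tilde w'$. Let $d$ be the least spacing of the $y_i$ in $J$. If $\eta\le d/2$, the spacings stay at least $d/2$ along the segment joining the two configurations. On this segment

$$
\frac{\partial\tilde w_i}{\partial z_j}=\frac{\tilde w_i}{z_j-y_i},\qquad
\frac{\partial\tilde w_i}{\partial y_j}=\frac{\tilde w_i}{y_i-y_j}\quad(i\ne j\text{ in the second formula}).
$$

For each variable, the derivatives of all the $\tilde w_i$ sum to zero. On at least one side of $z_j$, all $y_i$ are at distance $d/4$ or more. Each derivative vector therefore has $\ell^1$-norm at most $8/d$, and $\|\tilde w-\tilde w'\|_1\le8\eta/d$. This inequality is trivial if $\eta>d/2$.

Equation (17) gives $\Pr(d\le L^{-1/2})\le CM/\sqrt L$. Together with (20), this implies $\overline{\min(1,\eta/d)}\le CM/\sqrt L$. If both systems use the same phases $\vartheta_i$, then $|\rho-\rho'|\le2\|w-w'\|_1$. Altogether,

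$$
\overline{|\rho-\rho'|}\le C\big(1/M+M/\sqrt L\big)\le CL^{-1/4},
$$

which proves (13).

The bound (13) is an average over levels, and we do not claim that its exponent is sharp. With a larger constant it also holds for $k$ uniform in any fixed positive fraction of the indices. It then identifies the conditional law in any limit in distribution of $\big(\rho,(E_{k+j}-E_k)_{j\in\mathbb Z}\big)$ as $N\to\infty$ at fixed $\lambda$. By (5), $\nu_k^L$ depends continuously on the retained spacings. Thus (13), tested against bounded continuous functions of finitely many spacings, passes to the limit. The average of any Lipschitz function of $\rho$ at a given *infinite* spectrum is therefore the limit in mean, as $L\to\infty$, of its average under the finite Pfaffian law.

Finally we consider several resonances at once. At given $E$, each spectral projector is a polynomial in $H$. After averaging over real orthogonal conjugations, any product of widths of any levels therefore becomes a polynomial $F$ in the entries of $H$ with $F(OHO^T)=F(H)$. *For every such polynomial and every nondegenerate spectrum,*

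$$
\langle F(H)\rangle_E=\frac{{\cal T}[F]}{{\cal T}[1]},\qquad
{\cal T}[F]=\sum_{\sigma\in S_N}{\rm sgn}\,\sigma\int dR\;e^{-{\rm Tr}RR^T}F(E_\sigma+iR). \tag{22}
$$

*Here $E_\sigma={\rm diag}(E_{\sigma(j)})$, and $R$ is real and strictly upper triangular. Each entry $R_{2j-1,2j}$ is integrated from $-d_j$ to $d_j$, with orientation, where $d_j=E_{\sigma(2j)}-E_{\sigma(2j-1)}$. The other entries run over the real line.*

Following the idea of Ref. [11], we continue from a non-Hermitian ensemble. For real $\omega\neq0$, the matrix $H_\omega=S+\omega A$ has density proportional to $\exp(-c_1{\rm Tr}H_\omega^2-c_2{\rm Tr}H_\omega H_\omega^T)$, with $c_2=(1+\omega^2)/(8a^2\omega^2)$ and $c_1=1/(4a^2)-c_2$. Write $H_\omega=O(B+R')O^T$ with $O$ orthogonal. The matrix $B$ has arbitrary real $2\times2$ diagonal blocks $B_j$, followed by a $1\times1$ block if $N$ is odd, and $R'$ lies above these blocks. As in the real Schur decomposition [24], the Jacobian is a constant times $|Q|$, where

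$$
Q=\prod_{i<j}\ \prod_{e\in{\rm spec}B_i,\ e'\in{\rm spec}B_j}(e'-e).
$$

Up to orthogonal transformations within blocks, a generic matrix has one such decomposition for each assignment of its eigenvalues to blocks that keeps complex conjugates together. The sign of $Q$ is the Pfaffian sign of the resulting pairing of the real eigenvalues, a single eigenvalue being paired with $+\infty$. Since ${\rm Pf}[{\rm sgn}(j-i)]=1$, these signs add up to $\lfloor N/2\rfloor!$ for every generic matrix. We may therefore integrate with $Q$ in place of $|Q|$:

$$
\langle Q\rangle\,\langle F(H_\omega)\rangle=\langle Q\,F(B+R')\rangle . \tag{23}
$$

In the averages containing $Q$, the blocks are independent small copies of $H_\omega$, and the entries of $R'$ are independent centered Gaussians of variance $1/(2c_2)$.

Both sides of (23) are rational in $\omega$, with poles only at $\pm i$, so we may put $\omega=i\alpha$. Then $c_2=-1$, the entries of $R'$ become imaginary Gaussians as in (22), and the blocks become Hermitian. A block with eigenvalues $e,e'$ and $t=2\,{\rm Im}(B_j)_{12}$ has density proportional to $|e'-e|\exp[-\kappa(e^2+e'^2)-t^2]$ on $|t|<|e'-e|$.

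After the average over $R'$, $F$ is an $O(2)$-invariant polynomial in each block. It depends on that block only through ${\rm Tr}B_j$, ${\rm Tr}B_j^2$ and ${\rm Tr}B_jB_j^T=e^2+e'^2-t^2$. We may thus replace the block by the triangular matrix with diagonal $e,e'$ and upper entry $it$. The factors $e'-e$ combine with $Q$ into ${\rm sgn}\,\sigma\,{\cal V}(E)$, and (23) becomes

$$
\langle Q\rangle\int dE\,P(E)\,\langle F\rangle_E=C'\int dE\,{\cal V}(E)\,e^{-\kappa\sum_jE_j^2}\,{\cal T}[F].
$$

Here $P(E)$ is the joint density of the levels, and $C'>0$ does not depend on $F$. We can multiply $F$ by any symmetric polynomial of the eigenvalues. Functions with Gaussian decay are determined by their moments, so the identity holds pointwise in $E$. The quantity ${\cal T}[1]$ is a positive multiple of ${\rm Pf}[{\rm erf}(E_j-E_i)]$, bordered by ones for odd $N$, which is nonzero for widely spaced levels. Hence $\langle Q\rangle\ne0$, and division by the case $F=1$ proves (22).

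In conclusion, we have determined how the peak heights of the Gaussian crossover ensemble depend on its levels, for leads with real channels. The rigidity of one state at a given spectrum follows the Pfaffian law (7), and the joint moments of several widths follow from (22). For the lowest level the dependence on the excitation energies is monotone. At a fixed transition parameter, the distribution for a typical level is fixed to any prescribed accuracy by a number of neighboring levels that does not grow with the size of the matrix.

---

[1] R. A. Jalabert, A. D. Stone and Y. Alhassid, Phys. Rev. Lett. **68**, 3468 (1992).

[2] A. M. Chang *et al.*, Phys. Rev. Lett. **76**, 1695 (1996); J. A. Folk *et al.*, *ibid.* **76**, 1699 (1996).

[3] A. Pandey and M. L. Mehta, Commun. Math. Phys. **87**, 449 (1983); M. L. Mehta and A. Pandey, J. Phys. A **16**, 2655 (1983). For the normalization of Eq. (5) see also T. Kanazawa, arXiv:2006.10242.

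[4] B. Eisley and A. Zhang, arXiv:2612.06497.

[5] H.-J. Sommers and S. Iida, Phys. Rev. E **49**, R2513 (1994).

[6] V. I. Fal'ko and K. B. Efetov, Phys. Rev. B **50**, 11267 (1994).

[7] S. A. van Langen, P. W. Brouwer and C. W. J. Beenakker, Phys. Rev. E **55**, R1 (1997).

[8] Y. Alhassid, J. N. Hormuzdiar and N. D. Whelan, arXiv:cond-mat/9609115.

[9] S. Adam, P. W. Brouwer, J. P. Sethna and X. Waintal, Phys. Rev. B **66**, 165310 (2002).

[10] P. Bourgade and G. Dubach, Probab. Theory Relat. Fields **177**, 397 (2020).

[11] B. Eynard and A. Prats Ferrer, Commun. Math. Phys. **264**, 115 (2006); see also A. Prats Ferrer, B. Eynard, P. Di Francesco and J.-B. Zuber, arXiv:math-ph/0610049.

[12] C. W. J. Beenakker, Phys. Rev. B **44**, 1646 (1991).

[13] J. B. French, V. K. B. Kota, A. Pandey and S. Tomsovic, Ann. Phys. (N.Y.) **181**, 198 (1988).

[14] J. Faraut and A. Korányi, *Analysis on Symmetric Cones* (Oxford, 1994), Chaps. XI and XII. Related sums over even partitions occur for the real Ginibre ensemble in H.-J. Sommers and B. A. Khoruzhenko, J. Phys. A **42**, 222002 (2009).

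[15] M. Ishikawa and M. Wakayama, Linear Multilinear Algebra **39**, 285 (1995).

[16] S. Karlin and Y. Rinott, J. Multivariate Anal. **10**, 467 (1980); for the coupling, V. Strassen, Ann. Math. Statist. **36**, 423 (1965).

[17] M. Skandera, J. Algebraic Combin. **20**, 195 (2004).

[18] S. Karlin, *Total Positivity* (Stanford, 1968).

[19] M. Katori and H. Tanemura, Phys. Rev. E **66**, 011105 (2002).

[20] I. Corwin and A. Hammond, Invent. Math. **195**, 441 (2014).

[21] Yu. Baryshnikov, Probab. Theory Relat. Fields **119**, 256 (2001).

[22] C. Itzykson and J.-B. Zuber, J. Math. Phys. **21**, 411 (1980).

[23] M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin, arXiv:1509.01799, Commun. Contemp. Math. **19**, 1750028 (2017).

[24] A. Edelman, J. Multivariate Anal. **60**, 203 (1997).
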